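# The Exact Price of Efficient Policy Adaptation Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) learn a policy for a target domain by maximizing a semiparametric efficient (SE) estimate of its reward. We determine how far this method can be improved over finite classes of possibly stochastic policies. Its local asymptotic worst-case regret is at most

$$\kappa=\Big(\frac{1+\sqrt5}{2}\Big)^{5/2}=3.3301\ldots$$

times the minimax regret, and our main result is that this constant is sharp. Covariate shift alone can produce the full factor. In our example, the same learner becomes asymptotically minimax once it discards source observations to remove the shift. We also construct a trial in which the inefficient inverse probability weighting (IPW) learner is asymptotically minimax and the SE learner is $\kappa$ times worse. For deterministic policies, we show that the best constant lies between $2.34$ and $\kappa$, and that IPW can halve the worst-case regret.

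## 1 Introduction

A treatment rule is often learned in one population and applied in another. Outcomes are recorded in a source domain, while the target domain provides only covariates. Liu et al. (2025) derive the efficient influence function of the target reward, construct an estimator that attains the efficiency bound, and maximize it over a policy class $\Pi$. For finite $\Pi$, their generalization analysis has a stochastic term of order $\sqrt{\log|\Pi|/n}$.

Their choice of learner rests on a principle that they draw from Athey and Wager (2021): a more efficient reward estimate should give a better policy. For two policies, maximizing an efficient estimate is indeed locally minimax (Hirano and Porter, 2009). For larger classes, known Gaussian bounds give optimality up to a universal constant (Yang and Yuan, 2026; see also Maiti et al., 2026). This leaves open how much can actually be lost, and whether a less efficient estimator can recover the loss.

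In this article, we answer both questions exactly. The loss can approach a factor of $\kappa$ in regret, or $\kappa^2\approx11.09$ in sample size, and is never larger. In the extremal examples, a less efficient estimator recovers all of it.

We make three contributions. (1) We prove that $\kappa$ is the best possible constant, by computing the exact loss as a function of the degree of covariate shift in a two-group trial. (2) We show that IPW can beat the SE learner by the same factor, both locally and in worst-case regret over all binary outcome distributions. (3) We identify all attainable combinations of minimax regret, SE regret and Gaussian width, and give separations for deterministic policies.

## 2 Problem Formulation

### 2.1 Notation and Setup

We observe $n$ independent copies of $O=(G,X,GA,GY)\sim P$. Here $G=1$ marks the source domain and $G=0$ the target domain, $X$ is a covariate, $A\in\{0,1\}$ is the treatment, and $Y=Y(A)$ is the outcome. Write

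$$q=P(G=1),\quad s(X)=P(G=1\mid X),\quad e_1(X)=P(A=1\mid X,G=1),$$

and $\mu_a(X)=\mathbb E[Y\mid X,A=a,G=1]$.

**Assumption 1.** (i) The pair $(Y(0),Y(1))$ is independent of $A$ given $(X,G=1)$, and independent of $G$ given $X$. (ii) $|Y|\le1$, and $e_1$ and $s$ are bounded away from $0$ and $1$.

A policy $\pi:\mathcal X\to[0,1]$ specifies a probability of treatment. Liu et al. define policies as binary-valued and suggest logistic or neural models for them. We allow the probabilities that such models output, and treat binary-valued policies separately in Section 4.4. The class $\Pi$ is finite.

The target reward is $R(\pi)=\mathbb E[\pi\mu_1+(1-\pi)\mu_0\mid G=0]$. Its efficient influence function (Liu et al., Theorem 1) is

$$\varphi_\pi=\frac{G}{1-q}\frac{1-s}{s}\Big\{\frac{\pi A(Y-\mu_1)}{e_1}+\frac{(1-\pi)(1-A)(Y-\mu_0)}{1-e_1}\Big\}+\frac{1-G}{1-q}\{\pi\mu_1+(1-\pi)\mu_0-R(\pi)\}.$$

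The SE learner $\hat\pi_{\rm se}$ maximizes their estimator $\hat R_{\rm SE}$ over $\Pi$. We grant it full efficiency.

**Assumption 2 (Efficiency).** For every $\pi\in\Pi$,

$$\hat R_{\rm SE}(\pi)=R(\pi)+\frac1n\sum_{i=1}^n\varphi_\pi(O_i)+o_P(n^{-1/2}).$$

### 2.2 Formulation

We compare learners in the local framework in which efficiency is defined. Let $\mathcal G$ be the space of bounded mean-zero functions $g(O)$ with $\mathbb E[g\mid G,X,GA]=\mathbb E[g\mid G,X]$. It contains every $\varphi_\pi$. For $g\in\mathcal G$, set $dP_{n,g}=(1+g/\sqrt n)\,dP$, and let $R_{n,g}$ be the corresponding reward. These alternatives may change the outcome law and both covariate laws. They keep $e_1$ fixed, as in a randomized trial.

A learner is any sequence of possibly randomized rules with values in $\Pi$. Its *local maximum regret* is

$$\mathcal L(\hat\pi)=\sup_{g\in\mathcal G,\;K<\infty}\ \limsup_{n\to\infty}\ \mathbb E_{n,g}\Big[K\wedge\sqrt n\,\big\{\max_{\pi\in\Pi}R_{n,g}(\pi)-R_{n,g}(\hat\pi)\big\}\Big].$$

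The truncation at $K$ avoids moment conditions in Assumption 2 and has no effect in our examples. The *local minimax regret* is $\mathcal L^*=\inf_{\hat\pi}\mathcal L(\hat\pi)$. We seek the supremum of $\mathcal L(\hat\pi_{\rm se})/\mathcal L^*$ over all $(P,\Pi)$ with $\mathcal L^*>0$.

## 3 Gaussian Limit and a Universal Bound

### 3.1 The Gaussian Limit

Let $\Pi^*$ be the set of optimal policies under $P$. Choose a finite orthonormal family $S=(S_1,\dots,S_l)$ in $\mathcal G$ and vectors $x_\pi\in\mathbb R^l$ such that

$$\varphi_\pi-\varphi_{\pi'}=\langle x_\pi-x_{\pi'},S\rangle\qquad(\pi,\pi'\in\Pi^*).$$

An orthonormal basis of the span of the $\varphi_\pi$ will do. Put $h(\theta)=\max_{\pi\in\Pi^*}\langle x_\pi,\theta\rangle$.

In the *Gaussian problem*, one observes $y=\theta+Z$ with $Z\sim N(0,I_l)$, selects $\pi\in\Pi^*$, and loses $h(\theta)-\langle x_\pi,\theta\rangle$. The *argmax rule* maximizes $\langle x_\pi,y\rangle$. The maximum risk of a rule is the supremum of its expected loss over $\theta\in\mathbb R^l$.

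**Lemma 1.** *Under Assumptions 1–2, (i) $\mathcal L(\hat\pi_{\rm se})$ equals the maximum risk of the argmax rule, and (ii) $\mathcal L^*$ is at least the minimax risk of the Gaussian problem.*

See Appendix A.1 for the proof.

### 3.2 The Universal Bound

The *Gaussian width* $W=\mathbb Eh(Z)$ does not depend on the choice of $S$.

**Theorem 1 (Universal Bound).** *Under Assumptions 1–2,*

$$W/\kappa\le\mathcal L^*\le\mathcal L(\hat\pi_{\rm se})\le W.$$

Theorem 1 (see Appendix A.2) shows that no learner improves on the SE learner by more than $\kappa$. Since $W\le\max_\pi\operatorname{Var}(\varphi_\pi)^{1/2}\sqrt{2\log|\Pi|}$, it also recovers the order of the stochastic term of Liu et al.

The Gaussian arguments behind Theorem 1 are known (Section 6), and we only optimize the scale of a prior. The lower bound uses one particular Gaussian prior, and the upper bound ignores $\theta$ altogether. The next section shows that both can nevertheless be tight in the same problem.

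## 4 Sharpness Under Covariate Shift

### 4.1 Three Estimators of the Reward

A *null design* has a finite covariate space, positive source and target mass functions $p$ and $r$, and $q=e_1=1/2$. Outcomes lie in $\{-1,1\}$, and $\mu_0=\mu_1=m$ with $|m|<1$. Write $\sigma^2=1-m^2$. All policies tie under $P$, and the local alternatives carry treatment effects of order $n^{-1/2}$.

We estimate $\mu_a$, $s$ and $r$ by cell means and frequencies, and use the known $e_1$. Each learner below maximizes $\langle\pi,\hat\theta_n\rangle=\sum_x\pi(x)\hat\theta_n(x)$.

- The **SE learner** has $\hat\theta_n(x)=\sqrt n\,\hat r(x)\{\hat\mu_1(x)-\hat\mu_0(x)\}$, because the residual terms of $\hat R_{\rm SE}$ vanish. Assumption 2 holds by the delta method.
- The **IPW learner** $\hat\pi_{\rm ipw}$ of Liu et al. replaces $\hat\mu_1(x)-\hat\mu_0(x)$ by the source average of $2(2A-1)Y$ in cell $x$.
- The **thinned learner** $\hat\pi_{\rm thin}$ keeps each source observation with probability $\rho(X)>0$ and then runs the SE learner.

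If a required average is over an empty set, we put $\hat\theta_n=0$.

**Lemma 2.** *In a null design, let $\delta:\mathbb R^{\mathcal X}\to\Pi$ be almost everywhere continuous. Then*

$$\mathcal L(\delta(\hat\theta_n))=\sup_{\theta\in\mathbb R^{\mathcal X}}\mathbb E\Big[\max_{\pi\in\Pi}\langle\pi,\theta\rangle-\langle\delta(\theta+\xi),\theta\rangle\Big],$$

*where the $\xi_x\sim N(0,\nu(x))$ are independent and, for the three estimators,*

$$\nu_{\rm se}=\frac{8r^2\sigma^2}{p},\qquad\nu_{\rm ipw}=\frac{8r^2}{p},\qquad\nu_{\rm thin}=\frac{8r^2\sigma^2}{p\rho}.$$

*With $\nu=\nu_{\rm se}$, this is the Gaussian problem of Section 3.1 in rescaled coordinates.*

Lemma 2 (see Appendix A.3) confirms that the SE estimator has the smallest asymptotic variance for every contrast between policies.

### 4.2 Effect of the Degree of Covariate Shift

The *two-group design* has $\mathcal X=\{1,2\}\times\{1,\dots,d\}$, with $d\ge2$. The target distribution is uniform. The source gives mass $\alpha\in(0,1/2]$ to group 1 and $1-\alpha$ to group 2, uniformly within each group.

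Let $N_d$ be a finite subset of the unit sphere of $\mathbb R^d$ that comes within $1/d$ of every unit vector. The policy class is

$$\pi_{k,v}(k',j)=\tfrac12+\tfrac12v_j\mathbf 1\{k'=k\},\qquad k\in\{1,2\},\ v\in N_d.$$

Thus a policy personalizes treatment in one of the two groups. If $N_d$ avoids the signed coordinate vectors, these are logistic policies in the cell indicators.

For $b\in[0,1]$, define

$$F(b)=\sup_{z\ge1}\Big\{\sqrt{z^2-b^2}-z+\frac1z\Big\}.$$

Appendix A.4 shows that $F$ is continuous, that $F(1)=1/\kappa$, and that $F(b)=\sqrt{1-b^2}$ when $b^2\le3/4$.

**Theorem 2 (Exact Price of Covariate Shift).** *In the two-group design, let $m\equiv0$ and $b^2=\alpha/(1-\alpha)$. Let $\rho=1$ on group 1 and $\rho=b^2$ on group 2. As $d\to\infty$,*

$$\frac{\mathcal L(\hat\pi_{\rm thin})}{\mathcal L^*}\to1,\qquad\frac{\mathcal L(\hat\pi_{\rm se})}{\mathcal L^*}\to\kappa F(b).$$

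*The second limit is $1$ when $\alpha=1/2$, and is $\kappa\sqrt{(1-2\alpha)/(1-\alpha)}$ when $\alpha\le3/7$. Consequently,*

$$\sup_{P,\Pi}\frac{\mathcal L(\hat\pi_{\rm se})}{\mathcal L^*}=\kappa.$$

Theorem 2 (see Appendix A.4) isolates the effect of the shift. The outcome law, target population and policy class are the same for every $\alpha$.

The loss arises because maximization overstates the reward in each group, and overstates it more in the group with fewer source observations. The SE learner may therefore personalize treatment in group 1 even when all the benefit lies in group 2. Thinning equalizes the noise and restores the correct ranking of the groups.

The same construction shows that Theorem 1 lists all constraints on the two ratios below.

**Proposition 1 (Attainable Region).** *The closure of the set of pairs $(\mathcal L^*/W,\ \mathcal L(\hat\pi_{\rm se})/W)$, over all problems with $W>0$, is the triangle $\{(x,y):1/\kappa\le x\le y\le1\}$.*

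See Appendix A.5 for the proof.

### 4.3 Comparison with the IPW Learner

Variance reduction can unbalance the noise in the same way. To show that the effect is not confined to local comparisons, we also consider the global criterion

$$\mathcal U(\hat\pi)=\limsup_{n\to\infty}\sqrt n\,\sup_{\mu_0,\mu_1}\mathbb E\Big[\max_{\pi\in\Pi}R(\pi)-R(\hat\pi)\Big].$$

The supremum runs over all outcome laws on $\{-1,1\}$, with $p,r,q,e_1$ fixed.

**Theorem 3 (IPW Can Gain the Full Factor).** *In the two-group design with $\alpha=1/2$, the following hold as $d\to\infty$.*

*(i) If $m=0$ on group 1 and $m=m_2\in[1/2,1)$ on group 2, then*

$$\frac{\mathcal L(\hat\pi_{\rm ipw})}{\mathcal L^*}\to1,\qquad\frac{\mathcal L(\hat\pi_{\rm se})}{\mathcal L(\hat\pi_{\rm ipw})}\to\kappa m_2.$$

*(ii) Both $\mathcal U(\hat\pi_{\rm ipw})$ and $\inf_{\hat\pi}\mathcal U(\hat\pi)$ tend to $1/\kappa$, whereas $\liminf_d\mathcal U(\hat\pi_{\rm se})\ge1$.*

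Theorem 3 (see Appendix A.6) shows that a more efficient estimator can give a worse policy, even when every nuisance model is correct. As $m_2\to1$, the local gap becomes as large as Theorem 1 permits. The comparison concerns worst-case regret, and does not say that IPW is better at every alternative.

### 4.4 Deterministic Policies

Let $\Phi$ be the standard normal distribution function, and put

$$c_0=\max_{t\ge0}t\Phi(-t)=0.1699\ldots,\qquad c_1=\Phi'(0)=0.3989\ldots.$$

**Theorem 4 (Deterministic Policies).** *There is a sequence of null designs with binary-valued policy classes along which*

$$\liminf\frac{\mathcal L(\hat\pi_{\rm se})}{\mathcal L^*}\ge\frac{c_1}{c_0}>2.34,\qquad\liminf\frac{\mathcal L(\hat\pi_{\rm se})}{\mathcal L(\hat\pi_{\rm ipw})}\ge2.$$

Theorem 4 (see Appendix A.7) uses a choice between treating one large stratum and treating any subset of $d$ small strata. With Theorem 1, it places the best constant for deterministic policies in $[c_1/c_0,\kappa]$. We do not determine its exact value.

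### 4.5 Generalizing to the Entire Domain

Liu et al. also study $V(\pi)=\mathbb E[\pi\mu_1+(1-\pi)\mu_0]$. Its efficient influence function (their Theorem 4) belongs to $\mathcal G$, so Lemma 1 and Theorem 1 hold for $V$ with the same proofs. Lemma 2 holds with $r$ replaced by $(p+r)/2$. Giving the two groups target masses $1-\alpha$ and $\alpha$ makes $(p+r)/2$ uniform. Theorem 2 then applies unchanged, so $\kappa$ is also sharp for $V$.

## 5 Numerical Illustration

The table evaluates the limits in Theorem 2. The sample size factor is the square of the regret ratio.

| Source share $\alpha$ of group 1 | Source data discarded by $\hat\pi_{\rm thin}$ | SE regret / minimax regret | Sample size factor |
|---|---|---|---|
| $1/2$ | $0$ | 1.00 | 1.00 |
| $3/7$ | $1/7$ | 1.67 | 2.77 |
| $1/3$ | $1/3$ | 2.35 | 5.55 |
| $1/5$ | $3/5$ | 2.88 | 8.32 |
| $\to0$ | $\to1$ | 3.33 | 11.09 |

Most of the loss appears under mild shift. At $\alpha=1/3$, the density ratio takes only the values $3/2$ and $3/4$. These limits take $n\to\infty$ first and then $d\to\infty$, and the classes are large.

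## 6 Related Work

**Policy Learning.** Kitagawa and Tetenov (2018) establish the optimal regret rate for IPW welfare maximization. Athey and Wager (2021) give regret bounds that involve the efficient variance. Uehara et al. (2020) and Liu et al. (2025) develop efficient evaluation and learning under covariate shift. Hirano and Porter (2009) introduced the limit-experiment analysis of treatment choice that Lemma 1 follows. Joo (2025) studies the exact minimax-regret rule for several Gaussian arms.

**Gaussian Width Bounds.** The closest result is Proposition 2.1 of Yang and Yuan (2026). For a linear objective observed with Gaussian noise, it shows that the minimax regret has the order of the Gaussian width, and that the plug-in optimizer attains this order. Maiti et al. (2026) obtain a width lower bound from a Gaussian prior, which is the argument in Appendix A.2. To our knowledge, the sharpness of the resulting ratio, its attainment by less efficient estimators, and the attainable region are new.

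**Selection With Unequal Precision.** Lam and Chiu (1976) and Tong and Wetzell (1979) observed that additional observations can lower the probability of selecting the best normal population. Theorem 2 finds the largest possible effect of this kind on maximum regret. The upward bias of an estimated maximum is known as the optimizer's curse (Smith and Winkler, 2006). The correction for it in Appendix A.7 follows an idea of Gupta and Rusmevichientong (2021).

## 7 Conclusion

Over finite policy classes, the local worst-case regret of efficient reward maximization can be improved by a factor approaching $\kappa$, and never by more. In the extremal examples, the full improvement comes from discarding data or from using IPW. The exact constant for deterministic policies remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix $g\in\mathcal G$. Up to uniform $O(1/n)$ errors, passing to $P_{n,g}$ adds $n^{-1/2}\mathbb E[(Y-\mu_a)g\mid X,A=a,G=1]$ to $\mu_a$. It multiplies the target density by $1+n^{-1/2}\{g-\mathbb E[g\mid G=0]\}$. Since $\mathbb E[f(X)\mid G=0]=\mathbb E[Gf(X)(1-s)/s]/(1-q)$, we obtain

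$$\sqrt n\{R_{n,g}(\pi)-R(\pi)\}\to\mathbb E[\varphi_\pi g].\tag{1}$$

Put $\theta=\mathbb E[Sg]$. By (1), the scaled regret of $\pi\in\Pi^*$ tends to $h(\theta)-\langle x_\pi,\theta\rangle$. That of any other policy tends to infinity. Every $\theta$ arises, from $g=\langle\theta,S\rangle$.

The log likelihood ratio of the samples is $n^{-1/2}\sum_ig(O_i)-\frac12\mathbb Eg^2+o_P(1)$, so the alternatives are contiguous. We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6): if a statistic and the likelihood ratio converge jointly to $(T,\Lambda)$ under $P$, then under the contiguous alternatives the statistic has limit law $B\mapsto\mathbb E[\mathbf 1_B(T)\Lambda]$. In particular, $\Delta_n=n^{-1/2}\sum_iS(O_i)$ converges to $N(\theta,I)$ under $P_{n,g}$.

(i) By Assumption 2 and contiguity, the SE learner selects from $\Pi^*$ with probability tending to one. On $\Pi^*$ it maximizes $\langle x_\pi,\Delta_n\rangle+o_P(1)$. Almost surely, all maximizers of $\langle x_\pi,\theta+Z\rangle$ share the same $x_\pi$. The scaled regret therefore converges in distribution to the loss of the argmax rule. Taking suprema over $K$ and $g$ proves (i).

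(ii) For any learner, choose a subsequence along which $(\hat\pi_n,\Delta_n)$ converges under $P$ to some $(\hat\pi,\Delta)$. Put $\delta_\pi(y)=\Pr(\hat\pi=\pi\mid\Delta=y)$. For $g=\langle\theta,S\rangle$, the third lemma gives, along this subsequence,

$$P_{n,g}(\hat\pi_n=\pi)\to\mathbb E\big[\delta_\pi(\Delta)\exp\{\langle\theta,\Delta\rangle-\|\theta\|^2/2\}\big]=\mathbb E\,\delta_\pi(\theta+Z).$$

If this is positive for some $\pi\notin\Pi^*$, then $\mathcal L(\hat\pi)=\infty$. Otherwise $\delta$ is a randomized rule for the Gaussian problem, with risk at most $\mathcal L(\hat\pi)$ at every $\theta$. ∎

### A.2 Proof of Theorem 1

Let $\hat x$ and $x^*$ maximize the inner product with $y$ and $\theta$, respectively. Then

$$\langle x^*-\hat x,\theta\rangle\le\langle\hat x-x^*,Z\rangle.\tag{2}$$

The right side has expectation at most $W$. Lemma 1(i) gives the upper bound.

For the lower bound, let $\theta\sim N(0,t^2I)$, so that $\mathbb Eh(\theta)=tW$. The posterior mean $t^2y/(1+t^2)$ has the law of $t^2Z/\sqrt{1+t^2}$. No rule earns more than $\mathbb Eh(\mathbb E[\theta\mid y])$ on average. Hence the Bayes risk is $J(t)W$, where

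$$J(t)=t-\frac{t^2}{\sqrt{1+t^2}}.$$

The derivative $J'(t)=1-t(2+t^2)(1+t^2)^{-3/2}$ has the sign of

$$(1+t^2)^3-t^2(2+t^2)^2=1-t^2-t^4.$$

With $\phi=(1+\sqrt5)/2$, the maximum is at $t^2=1/\phi$ and equals $\phi^{-1/2}-\phi^{-3/2}=\phi^{-5/2}=1/\kappa$. Apply Lemma 1(ii). ∎

### A.3 Proof of Lemma 2

Let $B$ be the retention indicator, and define

$$\psi_x^{\rm se}=\frac{4r(x)}{p(x)}\,G\,\mathbf 1\{X=x\}(2A-1)\{Y-m(x)\},\qquad\psi_x^{\rm thin}=\frac{B}{\rho(x)}\psi_x^{\rm se}.$$

Define $\psi_x^{\rm ipw}$ like $\psi_x^{\rm se}$, with $Y$ in place of $Y-m(x)$. Treatment effects vanish under $P$, so Slutsky's lemma gives $\hat\theta_n(x)=n^{-1/2}\sum_i\psi_{x,i}+o_P(1)$ in each case. The $\psi_x$ have mean zero, disjoint supports and the stated variances.

For $g\in\mathcal G$, the quantity $\theta_x=\mathbb E[\psi_xg]$ is the same in all three cases. For thinning, this follows from $\mathbb E[B\mid O]=\rho(X)$. For IPW, the difference $\psi_x^{\rm ipw}-\psi_x^{\rm se}$ is a function of $(G,X,GA)$ with conditional mean zero given $(G,X)$, so it is orthogonal to $\mathcal G$. By the third lemma, $\hat\theta_n$ converges to $\theta+\xi$ under $P_{n,g}$.

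We also have $\varphi_\pi-\varphi_{\pi'}=\sum_x\{\pi(x)-\pi'(x)\}\psi_x^{\rm se}$. The $\psi_x^{\rm se}$ are nonzero orthogonal elements of $\mathcal G$. Hence every $\theta$ occurs, and their normalized versions can serve as $S$. Equation (1) and the continuous mapping theorem complete the proof. ∎

Scores in the span of the $\psi_x^{\rm se}$ change only the outcome means. We use this in Appendix A.6.

### A.4 Proof of Theorem 2

**Properties of $F$.** Continuity follows from $|F(b)-F(b')|\le|b^2-b'^2|^{1/2}$. Substituting $z=\sqrt{1+t^2}$ gives $F(1)=\max J=1/\kappa$.

Put $w=z^{-2}\in(0,1]$. The expression defining $F$ has nonpositive derivative in $z$ whenever $(1-b^2w)(1+w)^2\ge1$. This holds for $b^2\le3/4$, because

$$(1-\tfrac34w)(1+w)^2-1=\tfrac14w(1-w)(5+3w)\ge0.$$

In that case the supremum is at $z=1$, and $F(b)=\sqrt{1-b^2}$.

**Lemma 3.** *Fix $b_1\ge b_2>0$. Observe $y_k=\theta_k+\xi_k\in\mathbb R^d$ for $k=1,2$, with independent $\xi_k\sim N(0,b_k^2I/d)$. Select $(k,v)\in\{1,2\}\times N_d$ and earn $\langle v,\theta_k\rangle$. As $d\to\infty$, the Gaussian width tends to $b_1$, and the maximum risk of the argmax rule tends to $b_1F(b_2/b_1)$.*

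*Proof.* By scaling, take $b_1=1$ and $b_2=b$. For $y\ne0$, the maximizer of $\langle v,y\rangle$ over $N_d$ is a nearest point to $y/\|y\|$. It is therefore within $1/d$ of $y/\|y\|$, and the maximum lies between $(1-1/d)\|y\|$ and $\|y\|$. Since $\|\xi_k\|\to b_k$ in $L_2$, the width tends to $1$.

Let $\ell$ be the loss and $\hat k$ the selected group. By (2), $\ell\le2\|\xi\|$, so the losses are uniformly integrable over all $d$ and $\theta$. For the upper bound, it suffices to consider sequences of parameters along which $\|\theta_k\|\to t_k\in[0,\infty]$.

*Case 1: both $t_k$ are finite.* In probability, $\|y_k\|\to\sqrt{t_k^2+b_k^2}$ and $\langle\theta_k,y_k\rangle\to t_k^2$. Let $z=\max_k\sqrt{t_k^2+b_k^2}\ge1$. With probability tending to one, $\hat k$ attains this maximum. The reward earned is then

$$\frac{t_{\hat k}^2}{z}+o_P(1)=z-\frac{b_{\hat k}^2}{z}+o_P(1)\ge z-\frac1z+o_P(1).$$

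The best available reward tends to $\max_kt_k\le\sqrt{z^2-b^2}$. Thus $\limsup\mathbb E\ell\le F(b)$.

*Case 2: some $t_k$ is infinite.* Let $u_k=\theta_k/\|\theta_k\|$, or any unit vector if $\theta_k=0$. The optimal vector is within $1/d$ of the $u_k$ of its group. The selected vector is within $1/d+2\|\xi\|/\|y_{\hat k}\|$ of $u_{\hat k}$. Hence (2) gives

$$\ell\le|\langle\xi_1,u_1\rangle|+|\langle\xi_2,u_2\rangle|+\frac{2\|\xi\|}{d}+\frac{2\|\xi\|^2}{\|y_{\hat k}\|}.\tag{3}$$

Here $\|y_{\hat k}\|\ge(1-1/d)\max_k\|y_k\|\to\infty$ in probability. Every term in (3) tends to zero in probability, so $\mathbb E\ell\to0$.

For the lower bound, fix $z\ge1$ and $\varepsilon>0$. Take $\|\theta_1\|=t_1=\sqrt{z^2-1}+\varepsilon$ and $\|\theta_2\|=t_2=\sqrt{z^2-b^2}$. Group 1 is selected with probability tending to one, so

$$\liminf\mathbb E\ell\ge t_2-\frac{t_1^2}{\sqrt{1+t_1^2}}.$$

Let $\varepsilon\to0$ and take the supremum over $z$. ∎

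**Completion of the proof.** Up to a term common to all policies, $\langle\pi_{k,v},\theta\rangle=\langle v,\theta_k/2\rangle$. After halving $\theta$ and $\xi$, Lemma 2 yields the problem of Lemma 3. With $(\alpha_1,\alpha_2)=(\alpha,1-\alpha)$, the noise levels are

$$b_k^2=\frac{\sigma_k^2}{2\alpha_k}\ \text{(SE)},\qquad b_k^2=\frac1{2\alpha_k}\ \text{(IPW)},\qquad b_k^2=\frac{\sigma_k^2}{2\alpha_k\rho_k}\ \text{(thinned)}.\tag{4}$$

In Theorem 2, the SE learner has $b_1=(2\alpha)^{-1/2}$ and $b_2=bb_1$. Thinning raises $b_2$ to $b_1$. Therefore

$$W\to b_1,\qquad\mathcal L(\hat\pi_{\rm se})\to b_1F(b),\qquad\mathcal L(\hat\pi_{\rm thin})\to b_1/\kappa.$$

Since $W/\kappa\le\mathcal L^*\le\mathcal L(\hat\pi_{\rm thin})$, we have $\mathcal L^*\to b_1/\kappa$. Letting $\alpha\to0$ and using Theorem 1 proves the last assertion. ∎

### A.5 Proof of Proposition 1

Theorem 1 gives one inclusion. For the other, any positive vector $\nu_{\rm se}$ is realized up to a common factor by taking $m\equiv0$, $p$ uniform and $r\propto\sqrt{\nu_{\rm se}}$.

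Fix $\lambda\in(0,1)$ and $b\in(0,1]$. We combine two problems on disjoint sets of cells, with a policy making one choice in each. Widths, maximum risks of the argmax rule, and Bayes risks under product priors all add over the two parts.

The first part is the problem of Lemma 3 with noise levels $1-\lambda$ and $(1-\lambda)b$. In the second part, one treats exactly one of $d$ cells, each with noise standard deviation $\lambda/\sqrt{2\log d}$. Its width tends to $\lambda$.

In the second part, give a uniformly chosen cell mean $(1-\varepsilon)\lambda$ and the other cells mean zero. The Bayes rule selects the largest observation. It misses the special cell with probability tending to one, because the maximum over the other cells tends to $\lambda$. The Bayes risk thus tends to $(1-\varepsilon)\lambda$. Together with (2), this shows that the maximum risk of the argmax rule tends to $\lambda$.

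For the combined problem, $W\to1$ and $\mathcal L(\hat\pi_{\rm se})\to(1-\lambda)F(b)+\lambda$, up to the common scale. The product of this prior with that of Appendix A.2 gives $\liminf\mathcal L^*\ge(1-\lambda)/\kappa+\lambda$ as $\varepsilon\to0$. Thinning group 2 with $\rho=b^2$ attains this limit. Since $F$ is continuous with $F(0)=1$ and $F(1)=1/\kappa$, the resulting pairs are dense in the triangle. ∎

### A.6 Proof of Theorem 3

(i) By (4), IPW has $b_1=b_2=1$, while SE has $b_1=1$ and $b_2^2=1-m_2^2\le3/4$. Lemma 3 gives $W\to1$, $\mathcal L(\hat\pi_{\rm ipw})\to1/\kappa$ and $\mathcal L(\hat\pi_{\rm se})\to m_2$. Theorem 1 then gives $\mathcal L^*\to1/\kappa$.

(ii) The lower bounds in (i) need only scores in the span of the $\psi_x^{\rm se}$, which change only outcome means. They are therefore also lower bounds on $\mathcal U$. Letting $m_2\to1$ proves the claim for SE. It remains to bound $\mathcal U(\hat\pi_{\rm ipw})$ from above.

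Fix $d$ and any sequence of outcome laws, with effects $\tau_n=\mu_{1,n}-\mu_{0,n}$. Pass to a subsequence with $\tau_n\to\tau$. Write $r=1/(2d)$ and $\theta_n=\sqrt n\,r\tau_n$. Let $\bar D_x$ be the source average of $D=2(2A-1)Y$ in cell $x$. Then

$$\hat\theta_n(x)-\theta_n(x)=\sqrt n\,\hat r(x)\{\bar D_x-\tau_n(x)\}+\sqrt n\{\hat r(x)-r\}\tau_n(x).$$

Since $D^2=4$, the central limit theorem gives a centered Gaussian limit with covariance

$$2r\operatorname{diag}(4-\tau^2)+2r\operatorname{diag}(\tau^2)-2r^2\tau\tau^\top=\frac4dI-2r^2\tau\tau^\top.$$

The errors have uniformly bounded second moments. Indeed, empty cells have exponentially small probability, and $\mathbb E[(n/N)\mathbf 1\{N>0\}]$ is bounded for each binomial count $N$ involved. By (2), the scaled regrets are uniformly integrable.

Pass to a further subsequence on which $\theta_n$ converges or $\|\theta_n\|\to\infty$. In the first case $\tau=0$, and the expected scaled regret tends to a risk in the problem of Lemma 3 with $b_1=b_2=1$.

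In the second case, we may assume that the unit vectors $u_k$ converge, and we apply (3) to the halved errors. Their limiting covariance is at most $I/d$, and the last term of (3) tends to zero in probability. The limit superior of the expected scaled regret is at most $2/\sqrt d+2\sqrt2/d$.

Letting $d\to\infty$ gives $\limsup_d\mathcal U(\hat\pi_{\rm ipw})\le1/\kappa$. ∎

### A.7 Proof of Theorem 4

Let $\mathcal X=\{0,1,\dots,d\}$ with $d\ge4$. The class contains the indicator of $\{0\}$ and the indicators of all subsets of $\{1,\dots,d\}$. Put $\gamma=2c_1^2d>1$. Take $p$ uniform, $r(0)=\gamma r(j)$ and $\sigma(j)=1$ for $j\ge1$, and $\sigma(0)=1/\gamma$.

After a common rescaling in Lemma 2, $\xi_1,\dots,\xi_d$ are standard normal for both SE and IPW. The standard deviation of $\xi_0$ is $1$ for SE and $\gamma$ for IPW.

With $y=\theta+\xi$ and sums over $j\ge1$, put

$$H=\sum_j\theta_j^+,\qquad U=\sum_j\theta_j\mathbf 1\{y_j>0\},\qquad T=\sum_jy_j^+.$$

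The best reward is $\max(H,\theta_0)$. The argmax rule earns $\theta_0$ if $y_0>T$, and earns $U$ otherwise. Direct calculation gives

$$H-\mathbb EU=\sum_j|\theta_j|\Phi(-|\theta_j|)\le c_0d,\qquad\mathbb ET-\mathbb EU=\sum_j\Phi'(\theta_j).\tag{5}$$

Both $U$ and $T$ have variance at most $d$.

**The SE learner.** Take $\theta_j=0$ for $j\ge1$ and $\theta_0=(1-\varepsilon)c_1d$. Since $T/d\to c_1$ in probability, the rule earns zero with probability tending to one. Its maximum risk is thus at least $(1-o(1))c_1d$.

**A better learner.** Using the SE estimates, replace $T$ in the comparison with $y_0$ by

$$\hat U=T-\frac1{2\eta}\sum_j\mathbf 1\{|y_j|\le\eta\},\qquad\eta=d^{-1/4}.$$

Because $\Phi'$ is 1-Lipschitz, (5) gives $|\mathbb E\hat U-\mathbb EU|\le d\eta$. The standard deviation of $\hat U$ is at most $\sqrt d\{1+1/(2\eta)\}$. Hence $\mathbb E|\hat U-U|=O(d^{3/4})$ uniformly in $\theta$. The loss is at most $(H-U)+|\hat U-U|+|\xi_0|$, so the maximum risk is at most $c_0d+O(d^{3/4})$. Lemma 2 now gives the first claim.

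**The IPW learner.** Define

$$\beta=\frac{H-\mathbb EU}{c_1d},\qquad\omega=\frac{\mathbb ET-\mathbb EU}{c_1d},\qquad z=\frac{\theta_0-\mathbb EU}{c_1d}.$$

By (5) and Mills' inequality $t\Phi(-t)\le\Phi'(t)$, we have $0\le\beta\le\omega\le1$ and $\beta\le c_0/c_1<0.427$. The loss divided by $c_1d$ is uniformly integrable, since it is at most $\sum_x|\xi_x|/(c_1d)$.

Consider any sequence of parameters along which $\beta,\omega,z$ converge, allowing $z=\pm\infty$. If $z=+\infty$, the normalized risk tends to $0$. If $z=-\infty$, it tends to $\beta$. For finite $z$, it tends to

$$\max(\beta,z)-z\,\Phi\Big(\frac{z-\omega}{2c_1}\Big).$$

We show that this is at most $1/2$.

- If $z\ge\beta$, it is at most $z\Phi((1-z)/(2c_1))$. This function is log-concave on $z>0$ and stationary at $z=1$, where it equals $1/2$.
- If $0\le z<\beta$, it is at most $\beta$.
- If $z<0$, put $t=|z|/(2c_1)$. The limit is at most $\beta+2c_1t\,\Phi(-t-\beta/(2c_1))$, which is increasing in $\beta$. Since $c_0/(2c_1^2)>1/2$, it is at most $0.427+2c_1t\,\Phi(-t-1/2)$.

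For the last case, bound the concave function $u\mapsto\log\Phi(-u)$ by its tangent at $u=1$. With $\lambda=\Phi'(1)/\Phi(-1)=1.525\ldots$, this gives

$$t\,\Phi(-t-\tfrac12)\le\frac{\Phi(-1)\exp(\lambda/2-1)}{\lambda}<0.083.$$

The limit is therefore below $0.427+0.8\times0.083<1/2$.

The maximum risk of IPW is thus at most $(1/2+o(1))c_1d$, which proves the second claim. ∎
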